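\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tphi}{\widetilde{\phi}}

\begin{document}
\title{Learning Importance Sampling from Secants: $\widetilde\Theta(\kappa^{2/5})$ Passes for Sums of Convex Functions under First-Moment Smoothness and $\kappa\le n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Importance Sampling from Secants}
\institute{}
\maketitle

\begin{abstract}
The ideal importance sampler for a semi-stochastic gradient method picks each of the $n$ components in proportion to the norm of its current gradient difference. It only needs the first moment of these norms to be $L$-Lipschitz, but computing it takes a full pass at every step. We study what an implementable method can achieve under the same first-moment condition, for a $\mu$-strongly convex objective with $\kappa=L/\mu$. The existing theory gives nothing better than the $O(n\sqrt\kappa)$ queries of deterministic acceleration. For convex components and known $L,\mu$, we give an algorithm that learns its sampling distribution from secants and uses $\tO((n\kappa^{2/5}+n^{9/10}\sqrt\kappa)\log(1/\varepsilon))$ queries. In high dimension, and for $\kappa$ above an absolute constant, every randomized algorithm needs $\Omega(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)$ queries. The optimal number of passes at fixed accuracy is therefore $\widetilde\Theta(\kappa^{2/5})$ when $\kappa\le n$; a gap remains for larger $\kappa$. If the components may be nonconvex, the optimal number of passes is $\Theta(\sqrt\kappa)$ for every $n$, so no sampling rule helps. The upper bound rests on two inequalities for convex components, one for their Barzilai-Borwein quotients and one for secants with different endpoints.
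\keywords{Variance reduction \and importance sampling \and Barzilai-Borwein quotients \and first-moment smoothness \and oracle complexity}
\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{equation}\label{problem}
\min_{w\in\R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where $P$ is $\mu$-strongly convex, with minimizer $w_*$ and minimum $P_*$. A \emph{query} returns $f_i(w)$ and $\nabla f_i(w)$ for one index and one point, and a \emph{pass} is $n$ queries. Starting from $w_0$, we seek an \emph{$\varepsilon$-solution}, that is, a random point $\hat w$ with $\E[P(\hat w)-P_*]\le\varepsilon(P(w_0)-P_*)$.

SVRG \cite{svrg}, mS2GD \cite{ms2gd} and SARAH \cite{sarah} estimate $\nabla P$ from sampled \emph{secants} $\nabla f_i(w)-\nabla f_i(w')$. The random Barzilai-Borwein rules \cite{bb,yang} compute step sizes from the same objects. Wang, Yang and Peng \cite{source} proposed the rule RHBB+, which draws the secants for the step size from a distribution $Q=(q_1,\dots,q_n)$ and divides them by $nq_i$. They leave $Q$ to the user, to be matched to the data. This suggests a basic question. If secants can tune the step size, can they also tune $Q$, and how much can be gained?

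There is a natural target. The second moment of a reweighted secant is smallest when $q_i$ is proportional to its norm \cite{zhao}, and it then equals the square of the mean norm. This \emph{ideal sampler} is therefore governed by the constant $L$ in
\begin{equation}\label{first}
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\| .
\end{equation}
We call \eqref{first} \emph{first-moment smoothness} and put $\kappa=L/\mu$. If the ideal probabilities were free, mS2GD would need $O((n+\kappa^2)\log(1/\varepsilon))$ queries (Section~\ref{sec:is}). They are not free, since they depend on all $n$ gradients at the current point.

The known guarantees use larger constants. If each $f_i$ is convex with a known smoothness constant $L_i$, fixed distributions give $\tO(n+\bar L/\mu)$ and $\tO(n+\sqrt{n\bar L/\mu})$, where $\bar L$ is the mean of the $L_i$ \cite{xiao,katyusha}. These bounds improve to $\tO(n+\sum_i\sqrt{L_i/(n\mu)})$ \cite{wangzhang}. If the root mean square of the secant norms is $L_{\rm ms}$-Lipschitz, the complexity is $\widetilde\Theta(n+n^{3/4}\sqrt{L_{\rm ms}/\mu})$ \cite{katyushax,zhougu,han}. Under \eqref{first}, however, every $L_i$ can be of order $nL$ and $L_{\rm ms}$ of order $\sqrt nL$. None of these bounds then improves on $n\sqrt\kappa$, the cost of Nesterov's method with full gradients \cite{nesterov}. Methods that learn $Q$ include line-search estimates of the $L_i$ \cite{schmidt} and online learning of the variance \cite{borsos,elhanchi}. We know of no bound below $n\sqrt\kappa$ for them, or for any other method, under \eqref{first}.

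Our contributions are the following. Throughout, $\tO$ hides powers of $\log(2n\kappa)$. The lower bounds are for $\varepsilon\le1/6$, for $\kappa$ above an absolute constant, and for sufficiently large dimension.
\begin{enumerate}
\item[1)] We prove two consequences of \eqref{first} for convex components. Secants with common endpoints are cocoercive in the $\ell_{4/3}$ norm (Lemma~\ref{lem:bb}). Secants that share only one endpoint obey a weak $\ell_3$ bound (Lemma~\ref{lem:weak}).
\item[2)] For convex components and known $L,\mu$, we find an $\varepsilon$-solution with
\[
\tO\big((n\kappa^{2/5}+n^{9/10}\sqrt\kappa)\log(1/\varepsilon)\big)
\]
queries (Theorem~\ref{thm:upper}). Up to logarithms, this improves on $n\sqrt\kappa$ by the factor $\min\{n,\kappa\}^{1/10}$.
\item[3)] For convex components, every randomized algorithm needs $\Omega(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)$ queries (Theorem~\ref{thm:lowconvex}). Thus the exponent $2/5$ is exact for $\kappa\le n$. In particular, no algorithm matches the ideal sampler, which needs $O(1)$ passes when $\kappa\le\sqrt n$.
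\item[4)] Without convexity of the components, every randomized algorithm needs $\Omega(n\sqrt\kappa)$ queries (Theorem~\ref{thm:lowgeneral}). The gain in 2) is thus due entirely to that convexity.
\end{enumerate}

Several ingredients come from earlier work. The closest is that of Carmon et al.\ \cite{maxloss} on minimizing the maximum of $n$ losses. They compute a sampling distribution by a full pass, reuse it inside a small ball, and apply ball acceleration \cite{ball}. We follow this plan, with the damped outer step of \cite{ms} and an inner loop of MISO type \cite{miso,catalyst}. Bullins \cite{bullins} obtained a related exponent for quartic objectives. The random-sign arguments in our two inequalities go back to the theorems of Orlicz and Nikishin; see \cite{woj}. The lower bounds adapt the hidden chains of \cite{woodworth,maxloss} to condition \eqref{first}.

\section{Common Assumptions and Inequalities}
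Norms without a subscript are Euclidean or operator norms.

\medskip\noindent\textbf{Assumption 1 (First-moment smoothness).} Each $f_i:\R^d\to\R$ is differentiable, and \eqref{first} holds for all $w,w'$.

\smallskip\noindent\textbf{Assumption 2 (Strong convexity).} $P$ is $\mu$-strongly convex.

\smallskip\noindent\textbf{Assumption 3 (Convex components).} Each $f_i$ is convex.

\medskip
Under Assumption 1, $P$ and each $f_i/n$ are $L$-smooth. Together with Assumption 2, this gives
\begin{equation}\label{basic}
\frac\mu2\|w-w_*\|^2\le P(w)-P_*\le\frac{\|\nabla P(w)\|^2}{2\mu}\le\kappa\,(P(w)-P_*).
\end{equation}
We write
\[
Y_i(w,w')=\frac{\nabla f_i(w)-\nabla f_i(w')}{n},\qquad
\|Y(w,w')\|_r=\Big(\sum_i\|Y_i(w,w')\|^r\Big)^{1/r}.
\]
Assumption 1 says that $\|Y(w,w')\|_1\le L\|w-w'\|$.

We use two published results.

\medskip\noindent\textbf{Fact A} (accelerated proximal gradient \cite{composite}). Let $h$ be convex and $K$-smooth. Let $\psi$ be a known $\lambda$-strongly convex function, and let $o_*$ minimize $h+\psi$. Started at $0$, the method reaches $\|o-o_*\|\le\zeta\|o_*\|$ after $O(\sqrt{1+K/\lambda}\,\log((2+K/\lambda)/\zeta))$ gradients of $h$, for every $\zeta\in(0,1)$.

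\smallskip\noindent\textbf{Fact B} (accelerated proximal point \cite{frostig}; see also \cite{catalyst}). Let $P$ be $\mu$-strongly convex and $\nu\ge2\mu$. Suppose that a routine, started at any $c$, returns an $\varepsilon'$-solution for $P+\frac\nu2\|\cdot-c\|^2$, where $\varepsilon'=\frac14(\mu/(2\nu+\mu))^{3/2}$. Then $O(\sqrt{\nu/\mu}\,\log(1/\varepsilon))$ calls give an $\varepsilon$-solution for $P$, for every $\varepsilon\le1/2$.

\section{Motivation}
\subsection{Barzilai-Borwein Quotients of the Components}
For a step $s$ with secant $y\neq0$, the second Barzilai-Borwein step size is $\ip sy/\|y\|^2$. Its reciprocal measures curvature. Assumption 1 allows any one of the functions $f_i/n$ to have curvature $L$. For convex components, few of them can have it on the same segment.

\begin{lemma}\label{lem:bb}
Let Assumptions 1 and 3 hold. Put $s=w-w'$ and $y_i=Y_i(w,w')$. Then
\begin{equation}\label{bbineq}
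\sum_{i:\,y_i\ne0}\Big(\frac{\|y_i\|^2}{\ip s{y_i}}\Big)^2\le L^2,
\qquad
\|Y(w,w')\|_{4/3}^2\le L\ip{s}{\nabla P(w)-\nabla P(w')}.
\end{equation}
If Assumption 2 also holds, then
\begin{equation}\label{onesided}
\|Y(w,w_*)\|_{4/3}\le\log_2(8\kappa)\sqrt{L\,(P(w)-P_*)} .
\end{equation}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

Our algorithm also evaluates different components at different points. Assumption 1 says nothing directly about this situation, but convexity supplies a bound.

\begin{lemma}\label{lem:weak}
Let Assumptions 1 and 3 hold. Let $u\in\R^d$, let $c,\rho>0$, and let $d_1,\dots,d_n$ be any vectors of norm at most $\rho$. Then
\[
\#\{i:\ \|Y_i(u+d_i,u)\|\ge c\rho\}\le1024\,(L/c)^3 .
\]
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\subsection{Ideal and Learnable Importance Sampling}\label{sec:is}
At a snapshot $\widetilde w$, the semi-stochastic estimator is $\nabla P(\widetilde w)+Y_i(w,\widetilde w)/q_i$ with $i\sim Q$. For $q_i\propto\|Y_i(w,\widetilde w)\|$, its variance is at most $L^2\|w-\widetilde w\|^2$. A step of size $\eta=\mu/(8L^2)$ then satisfies
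\[
\E\|w^+-w_*\|^2\le(1-\eta\mu)\|w-w_*\|^2+\tfrac14\eta\mu\|\widetilde w-w_*\|^2 .
\]
So $O(\kappa^2)$ ideal steps halve the expected squared distance, with or without Assumption 3.

No fixed $Q$ has this variance bound. On the real line, take the regularized, smoothed hinge losses with
\[
f_i'(w)=\mu w+\min\{1,(nw-i)_+\},\qquad \mu\le1 .
\]
Their ramps are disjoint, so $L\le2$, while $L_i\ge n$ for all $i$. Every $Q$ has some $q_i\le1/n$. On that ramp the variance is at least $(n-1)|w-\widetilde w|^2$.

Hence $Q$ has to follow the iterates, and a rarely sampled component can change sharply between two full passes. We remove this danger by replacing each component with its infimal convolution with a quartic function. The curvature of such an envelope over a small ball is controlled by one secant, taken from the snapshot to the center of the ball. The power $4$ is conjugate to $4/3$, so Lemma~\ref{lem:bb} bounds the bias. Lemma~\ref{lem:weak} shows that all but a controlled number of envelopes can be evaluated well enough with two queries.

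\section{Algorithms}
A \emph{stage} receives a snapshot $\widetilde w$ and a positive bound $\Delta\ge P(\widetilde w)-P_*$. It aims for a gap of at most $\Delta/2$. We replace each $f_i$ by $x\mapsto f_i(\widetilde w+\sqrt{\Delta/\mu}\,x)/\Delta$. Within a stage we may thus assume
\begin{equation}\label{normal}
\widetilde w=0,\qquad\mu=1,\qquad L=\kappa,\qquad P(0)-P_*\le1 .
\end{equation}
The parameters are
\begin{equation}\label{params}
T=\big\lceil(200\,\kappa\log_2^2(8\kappa))^{2/5}\big\rceil,\qquad
\gamma=T^{-3/2},\qquad G=10^{-8}\,T^{-4/7}.
\end{equation}
Note that $T\ge20$ and $1800\kappa\le T^{5/2}$. Define
\[
\phi_i(x)=\frac{f_i(x)-f_i(0)-\ip{\nabla f_i(0)}x}{n},\qquad
\psi(o)=\frac{T^2}{2}\|o\|^2+\frac{T^5}{4}\|o\|^4 ,
\]
\[
\tphi_i(x)=\min_o\{\phi_i(x-o)+\psi(o)\},\qquad
\tP(x)=P(0)+\ip{\nabla P(0)}x+\sum_i\tphi_i(x).
\]
Under Assumption 3 these functions are convex, and $0\le\tphi_i\le\phi_i$. The gradient $\nabla\phi_i(x)=Y_i(x,0)$ is the secant from the snapshot. After one pass at $0$, a query to $\phi_i$ costs one query to $f_i$. The conjugate of $\psi$ is denoted by $\psi^*$.

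Algorithm~\ref{alg:probe} returns an affine minorant of one envelope. Algorithm~\ref{alg:stage} maintains one such minorant $\ell_i$ for each component, together with the affine model
\[
\ell(x)=P(0)+\ip{\nabla P(0)}x+\sum_i\ell_i(x).
\]

\begin{algorithm}[ht]
\caption{$\mathrm{Probe}(i,u)$}\label{alg:probe}
$o\leftarrow\nabla\psi^*(\nabla\phi_i(u))$\;
$r_i(u)\leftarrow\|\nabla\phi_i(u-o)-\nabla\phi_i(u)\|$\;
\If{$r_i(u)>G$}{
apply Fact A to $o\mapsto\phi_i(u-o)+\psi(o)$, and replace $o$ by the first iterate with $\|\nabla\phi_i(u-o)-\nabla\psi(o)\|\le G/\sqrt n$\;}
$z\leftarrow u-o$, \ $y\leftarrow\nabla\phi_i(z)$\;
\Return the function $x\mapsto\phi_i(z)+\ip y{x-z}-\psi^*(y)$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{One stage with learned importance sampling}\label{alg:stage}
$x\leftarrow0$, \ $v\leftarrow0$, \ $A\leftarrow T$\;
\textbf{Outer loop:} \For{at most $28T$ epochs, while $A<20T$}{
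$p\leftarrow(Ax+v)/(A+1)$, \ $\lambda\leftarrow T(A+1)$\;
make a pass at $p$, and set $\omega_i\leftarrow1+(\|\nabla\phi_i(p)\|/\sqrt T)^{2/3}$\;
$\Omega\leftarrow\sum_i\omega_i$, \ $q_i\leftarrow\omega_i/\Omega$, \ $m\leftarrow1800\,\Omega$, \ $t_0\leftarrow\lceil7m\ln T\rceil$\;
set all $\ell_i\leftarrow0$, and draw $t$ uniformly from $\{t_0,\dots,2t_0-1\}$\;
\textbf{Inner loop:} \For{$t$ steps}{
$u\leftarrow u(\ell):=\arg\min_{\|u'-p\|\le\gamma}\{\ell(u')+\frac\lambda2\|u'-p\|^2\}$\;
draw $i\sim Q$, and set $\ell_i\leftarrow\ell_i+(\mathrm{Probe}(i,u)-\ell_i)/(900\,\omega_i)$\;}
$a\leftarrow\min\{1,\gamma\lambda/\|\nabla\ell\|\}$, \ $v\leftarrow v-a\nabla\ell/T$\;
$x\leftarrow(Ax+av)/(A+a)$, \ $A\leftarrow A+a$\;}
\Return $x$\;
\end{algorithm}

\begin{remark}
The method needs $L$ and $\mu$, but no information on individual components. It stores $O(n)$ vectors, as MISO does. Unlike RHBB+, it uses $Q$ to build the search direction. The numerical constants are chosen for ease of proof.
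\end{remark}

\section{Convergence Analysis}
\subsection{Upper Bounds for Convex Components}
In Lemmas~\ref{lem:env}--\ref{lem:inner}, Assumptions 1--3 and the normalization \eqref{normal} are in force. We first describe the envelopes. Let $o_i(x)$ be the minimizer in the definition of $\tphi_i(x)$.

\begin{lemma}\label{lem:env}
For all $x$,
\begin{equation}\label{bias}
0\le P(x)-\tP(x)\le\tfrac1{20}\,(1+P(x)-P_*).
\end{equation}
Moreover, $\|\nabla\psi(o_i(x))\|\le\|\nabla\phi_i(x)\|$, and the map $o_i$ is $3$-Lipschitz.
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

The next lemma bounds the error and the cost of the probes near any point with a bounded gap.

\begin{lemma}\label{lem:probe}
The output $\hat\ell_i$ of $\mathrm{Probe}(i,u)$ always satisfies $\hat\ell_i\le\tphi_i$. Suppose that $P(x)-P_*\le4$ and $\|u-x\|\le7/T$. Then
\[
\sum_i\big(\tphi_i(u)-\hat\ell_i(u)\big)\le\delta:=10^{-5}/T .
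\]
At such a point $u$, there are $O(T^{15/7})$ indices with $r_i(u)>G$. Each of their probes costs $O(T^{1/4}\log(nT))$ queries, and every other probe costs two.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

The \emph{error} of an epoch is $\Gamma=\tP(u(\ell))-\ell(u(\ell))\ge0$, where $\ell$ is the model at the end of its inner loop.

\begin{lemma}\label{lem:inner}
Suppose that an epoch starts with $P(x)-P_*\le4$ and $\|v-x\|\le6$. Conditionally on its start, $\E\,\Gamma\le2\cdot10^{-4}/T$, and its expected number of queries is $O((n+T^{5/2})\log^2(nT))$.
\end{lemma}
\begin{proof} See Appendix E. \end{proof}

These errors are small enough for the accelerated outer loop.

\begin{theorem}\label{thm:stage}
Let Assumptions 1--3 and \eqref{normal} hold. There is an absolute constant $C$ such that, with probability at least $3/4$, Algorithm~\ref{alg:stage} uses at most $CT(n+T^{5/2})\log^2(nT)$ queries and returns $x$ with $P(x)-P_*\le1/2$.
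\end{theorem}
\begin{proof} See Appendix F. \end{proof}

Repeating stages, and using Fact B when $\kappa>n$, gives the main upper bound.

\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 hold with known $L$ and $\mu$, and let $\varepsilon\le1/2$. In every dimension, a randomized algorithm finds an $\varepsilon$-solution using at most
\[
\tO\big((n\kappa^{2/5}+n^{9/10}\sqrt\kappa)\log(1/\varepsilon)\big)
\]
queries. The first term dominates when $\kappa\le n$.
\end{theorem}
\begin{proof} See Appendix F. \end{proof}

\subsection{Lower Bounds for Convex and General Components}
In this subsection an algorithm is any randomized procedure with a fixed query budget. It may know $L$ and $\mu$, choose indices adaptively, and query arbitrary points. This covers every rule that selects step sizes or $Q$ from queried values and gradients.

\begin{theorem}\label{thm:lowconvex}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $\kappa\ge730$, and let $d$ be large enough in terms of $n$ and $\kappa$. An algorithm that finds a $\frac16$-solution on every instance satisfying Assumptions 1--3 needs at least
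\[
c\,(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)
\]
queries. This remains true if every $f_i$ is required to be $\mu$-strongly convex.
\end{theorem}
\begin{proof} See Appendices G and H. \end{proof}

The second term is the familiar one for mean-square smoothness \cite{zhougu,han}. The first is the cost of finding the components that matter, and it dominates for $\kappa\le n^{5/2}$.

\begin{theorem}\label{thm:lowgeneral}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge1$ and $\kappa\ge\kappa_0$, and let $d$ be large enough in terms of $n$ and $\kappa$. An algorithm that finds a $\frac16$-solution on every instance satisfying Assumptions 1 and 2 needs at least $c\,n\sqrt\kappa$ queries.
\end{theorem}
\begin{proof} See Appendices G and I. \end{proof}

Nesterov's method matches Theorem~\ref{thm:lowgeneral}, so we obtain the following.

\begin{corollary}
Let $\kappa$ exceed an absolute constant, let $L$ and $\mu$ be known, and take the worst case over all dimensions. Under Assumptions 1 and 2, the optimal number of passes for a $\frac16$-solution is $\Theta(\sqrt\kappa)$ for every $n$. If Assumption 3 is added, it is $\widetilde\Theta(\kappa^{2/5})$ for every $n\ge\kappa$.
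\end{corollary}

\section{Conclusion}
Under the smoothness condition that the ideal sampler needs, secants can tune the sampling distribution only in part. For convex components and $\kappa\le n$, they reduce the number of passes from $\kappa^{1/2}$ to $\kappa^{2/5}$ up to logarithms, and this is optimal. For general components they give no gain in the worst case.

We have not settled the case of convex components with $\kappa>n$. There the upper bound is $\tO(n^{9/10}\sqrt\kappa)$ and the lower bound is $\Omega(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)$. In our analysis this gap comes from the cost of evaluating the envelopes. The results concern query complexity, and we report no experiments.

\begin{thebibliography}{99}
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem{katyushax} Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. \emph{ICML}, 2018.
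\bibitem{bb} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8, 1988.
\bibitem{borsos} Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. \emph{COLT}, 2018.
\bibitem{bullins} B. Bullins. Fast minimization of structured convex quartics. arXiv:1812.10349, 2018.
\bibitem{ms} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{maxloss} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. \emph{COLT}, 2021. arXiv:2105.01778.
\bibitem{elhanchi} A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. \emph{NeurIPS}, 2020. arXiv:2103.12243.
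\bibitem{frostig} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. \emph{ICML}, 2015.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{han} Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280, 2021.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{ms2gd} J. Kone\v{c}n\'y, J. Liu, P. Richt\'arik, and M. Tak\'a\v{c}. Mini-batch semi-stochastic gradient descent in the proximal setting. \emph{IEEE J. Sel. Top. Signal Process.}, 10, 2016.
\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
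\bibitem{miso} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{composite} Y. Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140, 2013.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{schmidt} M. Schmidt, R. Babanezhad, M. O. Ahmed, A. Defazio, A. Clifton, and A. Sarkar. Non-uniform stochastic average gradient method for training conditional random fields. \emph{AISTATS}, 2015. arXiv:1504.04406.
\bibitem{source} J. Wang, Y. Yang, and Z. Peng. Accelerating stochastic recursive and semi-stochastic gradient methods with adaptive Barzilai-Borwein step sizes. arXiv:2307.13930, 2023.
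\bibitem{wangzhang} N. Wang and S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.
\bibitem{woj} P. Wojtaszczyk. \emph{Banach Spaces for Analysts}. Cambridge University Press, 1991.
\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{xiao} L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem{yang} Z. Yang, Z. Chen, and C. Wang. Accelerating mini-batch SARAH by step size rules. arXiv:1906.08496, 2019.
\bibitem{zhao} P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. \emph{ICML}, 2015.
\bibitem{zhougu} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019. arXiv:1901.11224.
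\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:bb}}
Convolving all $f_i$ with the same mollifier preserves Assumptions 1 and 3, and the gradients converge as the mollifier shrinks. Also, $y_i\ne0$ implies $\ip s{y_i}>0$, by cocoercivity. So it suffices to prove \eqref{bbineq} for $C^2$ functions.

Put $H_i=\frac1n\int_0^1\nabla^2f_i(w'+ts)\,dt\succeq0$. Then $y_i=H_is$, and $\sum_i\|H_iz\|\le L\|z\|$ for every $z$. Let $c_i=\|H_i\|$, and let $e_i$ be a unit eigenvector for this eigenvalue. Take $z=\sum_j\xi_jc_je_j$ with independent uniform signs $\xi_j$. Conditioning on $\xi_i$ and using Jensen's inequality gives $\E\|H_iz\|\ge c_i^2$. Hence
\[
\sum_ic_i^2\le L\,\E\|z\|\le L\Big(\sum_ic_i^2\Big)^{1/2},
\]
so $\sum_ic_i^2\le L^2$. Since $\|y_i\|^2\le c_i\ip s{y_i}$, the first inequality in \eqref{bbineq} follows. H\"older's inequality gives the second:
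\[
\sum_i\|y_i\|^{4/3}\le\sum_ic_i^{2/3}\ip s{y_i}^{2/3}
\le\Big(\sum_ic_i^2\Big)^{1/3}\Big(\sum_i\ip s{y_i}\Big)^{2/3}.
\]

For \eqref{onesided}, let $D=P(w)-P_*$ and $x_j=w-2^{-j}(w-w_*)$. Then $x_0=w_*$ and $x_{j+1}-x_j=w-x_{j+1}$. The function $P$ is convex and nondecreasing along this segment, so
\[
\ip{x_{j+1}-x_j}{\nabla P(x_{j+1})-\nabla P(x_j)}\le\ip{w-x_{j+1}}{\nabla P(x_{j+1})}\le D .
\]
By \eqref{bbineq}, $\|Y(x_{j+1},x_j)\|_{4/3}\le\sqrt{LD}$. For $J=\lceil\frac12\log_2(2\kappa)\rceil$ we also have
\[
\|Y(w,x_J)\|_{4/3}\le\|Y(w,x_J)\|_1\le2^{-J}L\sqrt{2D/\mu}\le\sqrt{LD}.
\]
Add these $J+1\le\log_2(8\kappa)$ bounds. \qed

\subsection*{B. Proof of Lemma~\ref{lem:weak}}
Set $h_i(x)=[f_i(u+\rho x)-f_i(u)-\rho\ip{\nabla f_i(u)}x]/(n\rho^2)$. These functions are convex and nonnegative, and
\[
\sum_i\|\nabla h_i(x)\|\le L\|x\|,\qquad\sum_ih_i(x)\le\tfrac L2\|x\|^2 .
\]
Let $S$ be the set being counted, and suppose that $k=|S|\ge1$. Then $c\le L$. For $i\in S$ we have $\|\nabla h_i(d_i/\rho)\|\ge c$. A unit step from $d_i/\rho$ in the direction of this gradient gives a point $x_i$ with $\|x_i\|\le2$ and $h_i(x_i)\ge c$.

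Put $\alpha=c/(4L)$. Let $(\xi_j)_{j\in S}$ be independent, equal to each of $\pm1$ with probability $\alpha/2$ and to $0$ otherwise. Define $X=\sum_{j\in S}\xi_jx_j$ and $Z_i=X-\xi_ix_i$. Then $\E\|X\|^2\le4\alpha k$. Jensen's inequality gives
\[
\E h_i(Z_i+x_i)\ge c,\qquad\E h_i(Z_i)\le\E h_i(X).
\]
By convexity, $2\|\nabla h_i(Z_i+x_i)\|\ge h_i(Z_i+x_i)-h_i(Z_i)$. Restricting to the event $\xi_i=1$, we get
\[
\E\|\nabla h_i(X)\|\ge\tfrac\alpha4\,\big(c-\E h_i(X)\big).
\]
Summing over $S$ yields
\[
2L\sqrt{\alpha k}\ge\tfrac\alpha4\,(kc-2L\alpha k)=\tfrac18\alpha kc .
\]
Thus $\alpha k\le256L^2/c^2$, which is the claim. \qed

\subsection*{C. Proof of Lemma~\ref{lem:env}}
Apply \eqref{onesided} at $x$ and at $0$. By \eqref{normal} and \eqref{params},
\begin{equation}\label{force}
\|Y(x,0)\|_{4/3}^2\le2\kappa\log_2^2(8\kappa)\,(1+P(x)-P_*)\le\frac{T^{5/2}}{100}\,(1+P(x)-P_*).
\end{equation}
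Convexity of $\phi_i$ gives $\tphi_i(x)\ge\phi_i(x)-\psi^*(\nabla\phi_i(x))$. The quartic term of $\psi$ gives $\psi^*(y)\le\frac34T^{-5/3}\|y\|^{4/3}$. Therefore
\[
P(x)-\tP(x)\le\tfrac34\,100^{-2/3}\,(1+P(x)-P_*)^{2/3},
\]
which implies \eqref{bias}.

The minimizer $o=o_i(x)$ satisfies $\nabla\psi(o)=\nabla\phi_i(x-o)$. Monotonicity of $\nabla\phi_i$ gives $\ip{\nabla\phi_i(x)-\nabla\psi(o)}o\ge0$. Since $\nabla\psi(o)$ is a positive multiple of $o$, we obtain $\|\nabla\psi(o)\|\le\|\nabla\phi_i(x)\|$.

Finally, $\nabla^2\psi(o)=(T^2+T^5\|o\|^2)I+2T^5oo^\top$. Let $o'=o_i(x')$, and let $\Psi$ be the average of $\nabla^2\psi$ over $[o,o']$. Then $bI\preceq\Psi\preceq3bI$ for some $b>0$. Monotonicity gives $\ip{\Psi(o-o')}{(x-x')-(o-o')}\ge0$. Hence $b\|o-o'\|^2\le3b\|o-o'\|\|x-x'\|$. \qed

\subsection*{D. Proof of Lemma~\ref{lem:probe}}
Let $o,z,y$ be the final values in the probe. For all $x'$ and $o'$,
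\[
\phi_i(x'-o')+\psi(o')\ge\phi_i(z)+\ip y{x'-z}-\ip y{o'}+\psi(o')\ge\hat\ell_i(x').
\]
So $\hat\ell_i\le\tphi_i$. Since $\psi^*$ is $T^{-2}$-smooth, we also have
\begin{equation}\label{fenchel}
\tphi_i(u)-\hat\ell_i(u)\le\psi(o)+\psi^*(y)-\ip yo\le\frac{\|y-\nabla\psi(o)\|^2}{2T^2}.
\end{equation}
The last norm equals $r_i=r_i(u)$ if $r_i\le G$, and it is at most $G/\sqrt n$ otherwise.

Now let $x$ and $u$ be as in the lemma. By \eqref{force} and Assumption 1,
\begin{equation}\label{split}
\begin{gathered}
\nabla\phi_i(u)=Y_i(x,0)+Y_i(u,x),\\
\|Y(x,0)\|_{4/3}\le T^{5/4},\qquad\|Y(u,x)\|_1\le7\kappa/T\le T^{3/2}.
\end{gathered}
\end{equation}
By \eqref{basic}, $\|u\|\le\sqrt2+\sqrt8+7/T\le5$.

Fix a real number $k\ge T$, so that $T^{5/4}k^{-3/4}\ge T^{3/2}/k$. By \eqref{split}, all but at most $2k$ indices satisfy $\|\nabla\phi_i(u)\|\le2T^{5/4}k^{-3/4}$. For these indices, the vector $o$ in line 1 has norm at most $\rho=2T^{-3/4}k^{-3/4}$. Apply Lemma~\ref{lem:weak} to their displacements $-o$, with $c=\kappa k^{-1/3}$. Since $c\rho\le T^{7/4}k^{-13/12}$, at most $1026k$ indices in total have $r_i>T^{7/4}k^{-13/12}$. Equivalently,
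\[
\#\{i:r_i>\tau\}\le1026\,(T^{7/4}/\tau)^{12/13}\qquad(0<\tau\le T^{2/3}).
\]
At $\tau=G$ the right side equals $K:=1026\cdot10^{96/13}\,T^{15/7}$, which proves the count. Integrating the same bound gives
\[
\sum_{i:\,r_i\le G}r_i^2\le\int_0^G2\tau K(G/\tau)^{12/13}\,d\tau\le2KG^2 .
\]
By \eqref{fenchel}, the total error is at most
\[
\frac{(2K+1)G^2}{2T^2}\le\frac{2KG^2}{T^2}=\frac{2052\cdot10^{-112/13}}{T}\le\delta .
\]

It remains to bound the cost when $r_i>G$. The function $\phi_i$ is $\kappa$-smooth and $\psi$ is $T^2$-strongly convex, with $\kappa/T^2\le T^{1/2}$. By Lemma~\ref{lem:env}, $\|o_i(u)\|\le5\kappa/T^2$. The residual $\nabla\phi_i(u-o)-\nabla\psi(o)$ vanishes at $o_i(u)$. Within distance $1$ of that point, its Lipschitz constant is polynomial in $T$. By Fact A, the stopping test is met after $O(T^{1/4}\log(nT))$ queries, including one test query per iterate. \qed

\subsection*{E. Proof of Lemma~\ref{lem:inner}}
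Let $B$ be the ball of radius $\gamma$ around $p$. Since $A\ge T$, we have $\|p-x\|\le6/T$ and $\lambda\ge T^2$. Thus Lemma~\ref{lem:probe}, the bounds \eqref{split}, and $\|u\|\le5$ apply to every $u\in B$.

\smallskip\noindent\emph{Step 1: curvature on the ball.}
Lemma~\ref{lem:env} gives $T^5\|o_i(p)\|^3\le\|\nabla\phi_i(p)\|$, that is, $\|o_i(p)\|\le\gamma\sqrt{\omega_i-1}$. For $u\in B$ and $\|h\|\le4\gamma$, the same lemma gives $\|o_i(u)+h\|\le\gamma(\sqrt{\omega_i-1}+7)$. At such points,
\[
\|\nabla^2\psi\|\le T^2\big(1+3(\sqrt{\omega_i-1}+7)^2\big)\le c_i:=300\,T^2\omega_i .
\]
Put $b_i=\nabla\psi(o_i(u))$. Using $o_i(u)+h$ in the definition of $\tphi_i(u+h)$, we get
\[
\tphi_i(u+h)\le\tphi_i(u)+\ip{b_i}h+\tfrac{c_i}2\|h\|^2 .
\]
Hence every affine $l\le\tphi_i$ satisfies
\begin{equation}\label{slope}
\ip{\nabla l-b_i}h\le\tphi_i(u)-l(u)+\tfrac{c_i}2\|h\|^2\qquad(\|h\|\le4\gamma).
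\end{equation}

\smallskip\noindent\emph{Step 2: progress of one step.}
Each $\ell_i$ is a convex combination of minorants of $\tphi_i$, so it is a minorant. Let
\[
D=\min_B\{\ell+\tfrac\lambda2\|\cdot-p\|^2\},\qquad D_*=\min_B\{\tP+\tfrac\lambda2\|\cdot-p\|^2\}.
\]
At $u=u(\ell)$, write $g_i=\tphi_i(u)-\ell_i(u)$ and $e_i=\tphi_i(u)-\hat\ell_i(u)$. Then $0\le D_*-D\le\sum_ig_i$.

Let $u+h\in B$, so that $\|h\|\le2\gamma$. Apply \eqref{slope} to $\ell_i$ with $2h$, and to $\hat\ell_i$ with $-h$. This gives
\[
(\hat\ell_i-\ell_i)(u+h)\ge\tfrac12g_i-2e_i-\tfrac32c_i\|h\|^2 .
\]
The function minimized in $D$ is at least $D+\frac\lambda2\|h\|^2$ at $u+h$. Also, $\frac32c_i/(900\omega_i)=T^2/2\le\lambda/2$. So an update of index $i$ changes $D$ by at least $(\frac12g_i-2e_i)/(900\omega_i)$.

Let $E_j$ and $\Gamma_j$ be the expectations of $D_*-D$ and $\sum_ig_i$ after $j$ steps, with the inner loop continued indefinitely. Averaging over $i\sim Q$ and using $\sum_ie_i\le\delta$, we obtain
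\begin{equation}\label{rec}
E_{j+1}\le E_j-(\Gamma_j-4\delta)/m,\qquad0\le E_j\le\Gamma_j .
\end{equation}

\smallskip\noindent\emph{Step 3: the final error.}
We have $E_0\le\max_B\sum_i\phi_i\le25\kappa/2\le T^{5/2}$. By \eqref{rec}, $E_{t_0}\le e^{-t_0/m}E_0+4\delta\le T^{-9/2}+4\delta$. Summing \eqref{rec} over $t_0\le j<2t_0$ and using $m\le t_0$ gives
\[
\E\,\Gamma\le4\delta+E_{t_0}\le8\delta+T^{-9/2}\le2\cdot10^{-4}/T .
\]

\smallskip\noindent\emph{Step 4: the cost.}
For $\alpha,\beta\ge0$ we have $(\alpha+\beta)^{2/3}\le2+\alpha^{4/3}+\beta$. With \eqref{split} at $u=p$, this gives $\sum_{i\in S}\omega_i\le3|S|+2T$ for every index set $S$. In particular, $\Omega\le3n+2T$. By Lemma~\ref{lem:probe}, each step draws an index with $r_i(u)>G$ with conditional probability $O(T^{15/7}/\Omega)$. There are $O(\Omega\log T)$ steps. The expected cost, including the pass at $p$, is therefore
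\[
O\big((n+T)\log T+T^{15/7+1/4}\log^2(nT)\big).
\]
Since $15/7+1/4<5/2$, the lemma follows. \qed

\subsection*{F. Proofs of Theorems~\ref{thm:stage} and~\ref{thm:upper}}
\emph{Proof of Theorem~\ref{thm:stage}.}
Define
\[
\Phi=A\,(\tP(x)-P_*)+\tfrac T2\|v-w_*\|^2 .
\]
Initially $\Phi\le2T$. Throughout, $T\le A\le21T$. By \eqref{bias},
\begin{equation}\label{compare}
\tP(x)-P_*\ge\tfrac{19}{20}(P(x)-P_*)-\tfrac1{20},
\end{equation}
so $\Phi\ge-21T/20$.

Consider one epoch with final model $\ell$, and mark the updated quantities by $+$. We have
\[
u:=u(\ell)=p-\frac{a\nabla\ell}{\lambda}=\frac{Ax+v^+}{A+1},\qquad A^+x^+=(1-a)Ax+a(A+1)u .
\]
Convexity of $\tP$ and $\ell\le\tP$ give
\begin{align*}
A^+\tP(x^+)&\le(1-a)A\tP(x)+a(A+1)(\ell(u)+\Gamma)\\
&\le A\tP(x)+a\,\ell(v^+)+(A+1)\Gamma .
\end{align*}
Since $a\nabla\ell=T(v-v^+)$ and $\ell(w_*)\le P_*$,
\[
a\,\ell(v^+)\le aP_*+\tfrac T2\big(\|v-w_*\|^2-\|v^+-w_*\|^2-\|v^+-v\|^2\big).
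\]
If $a<1$, then $\|v^+-v\|=(A+1)\gamma\ge T^{-1/2}$. Combining these bounds yields
\begin{equation}\label{potential}
\Phi^++\tfrac12\mathbf 1_{\{a<1\}}\le\Phi+21T\,\Gamma .
\end{equation}

Call an epoch \emph{regular} if the sum of $21T\Gamma$ over all earlier epochs is at most $T$. A regular epoch starts with $\Phi\le3T$ and $A<20T$. By \eqref{compare}, it has $P(x)-P_*\le61/19<4$ and $\|v-w_*\|^2\le8$. Hence $\|v-x\|\le2\sqrt8<6$, and Lemma~\ref{lem:inner} applies.

Let $X$ be the sum of $21T\Gamma$ over the regular epochs. Then
\[
\E X\le28T\cdot21T\cdot2\cdot10^{-4}/T\le T/8 .
\]
The expected cost of the regular epochs is $O(T(n+T^{5/2})\log^2(nT))$. By Markov's inequality, with probability at least $3/4$ we have $X\le T$ and this cost is at most eight times its expectation.

On that event every epoch is regular, because a first irregular epoch would force $X>T$. By \eqref{potential}, at most $2(3T+21T/20)<9T$ epochs have $a<1$. Since $19T$ epochs with $a=1$ bring $A$ to $20T$, the loop ends with $A\ge20T$. Then $\tP(x)-P_*\le3/20$, and \eqref{compare} gives $P(x)-P_*\le4/19<1/2$. \qed

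\medskip\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Abort any stage that exceeds the budget of Theorem~\ref{thm:stage}, which is $\tO((n+\kappa)\kappa^{2/5})$. From a point $w\ne w_*$, compute $\Delta_0=\|\nabla P(w)\|^2/(2\mu)$, and put $J=\lceil\log_2(4\kappa)\rceil$. For $j=0,\dots,J-1$, run $\lceil\log_4(4J)\rceil$ independent stages from the current point with $\Delta=2^{-j}\Delta_0$. Among their outputs and the current point, keep the one with the smallest value of $P$.

With probability at least $3/4$, every level succeeds. The final gap is then at most $2^{-J}\Delta_0\le(P(w)-P_*)/4$, by \eqref{basic}. The gap never increases, so its expectation is at least halved. Repeating this procedure gives an $\varepsilon$-solution with
\begin{equation}\label{small}
\tO\big((n+\kappa)\kappa^{2/5}\log(1/\varepsilon)\big)
\end{equation}
queries. This proves the theorem for $\kappa\le n$.

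For $\kappa>n$, use Fact B with $\nu=2L/n$. The components $f_i+\frac\nu2\|\cdot-c\|^2$ satisfy Assumptions 1--3 with constants $L+\nu$ and $\mu+\nu$, whose ratio is at most $2n$. By \eqref{small}, each call costs $\tO(n^{7/5})$ queries. There are $O(\sqrt{\kappa/n}\log(1/\varepsilon))$ calls, so the total is $\tO(n^{9/10}\sqrt\kappa\log(1/\varepsilon))$. \qed

\subsection*{G. Hiding a Chain among the Components}
Let $N'\ge N\ge1$. Fix a unit vector $u_0$. Let $u_1,\dots,u_{N'}$ be uniformly random orthonormal vectors in $u_0^\perp$. Independently, let $I_1,\dots,I_{N'}$ be independent and uniform on $\{1,\dots,n\}$. Write $w^j=\ip{u_j}w$ and $R(w)=\sqrt{1+\|w\|^2}$. Given $\sigma>0$, call $w$ \emph{$k$-blind} if $|w^j|<\sigma R(w)$ for all $j>k$.

\begin{lemma}\label{lem:hide}
Suppose that the $f_i$ are determined by the $u_j$ and $I_j$, and have the following property for every $k$. The answer to a query $(i,w)$ at a $k$-blind point is a fixed function of $i$, $w$ and $(u_j,I_j)_{j\le k}$ when $i\ne I_{k+1}$. It is a fixed function of these data and $u_{k+1}$ when $i=I_{k+1}$. If $d$ is large enough in terms of $n,N',\sigma$, then any algorithm with at most $nN/16$ queries outputs an $(N-1)$-blind point with probability at least $0.7$.
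\end{lemma}
\begin{proof}
Fix the random seed of the algorithm. Run it against an auxiliary oracle with a counter $k$, initially $0$. This oracle answers by the two fixed functions above, whether or not $w$ is $k$-blind. It increases $k$ by one whenever $i=I_{k+1}$.

Let $B_j$ be the event that the counter reaches $j-1$ and then reaches $j$ after fewer than $n/8$ further queries. The answers do not involve $I_j$ until the counter reaches $j$, so $\Pr(B_j)\le1/8$. To reach $N$ within $nN/16$ queries, at least $N/2$ of $B_1,\dots,B_N$ must occur. By Markov's inequality, this has probability at most $1/4$.

A query point or output $w$ produced at counter value $k$ is determined by the indices $I_j$ and by $u_1,\dots,u_k$. Given these data, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-N'$. By Chebyshev's inequality,
\[
\Pr\big(|w^j|\ge\sigma R(w)\big)\le\frac1{\sigma^2(d-N')} .
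\]
For large $d$, a union bound shows that, with probability at least $0.95$, all query points and the output are blind at their counter values. On this event the auxiliary run coincides with the true run. \qed
\end{proof}

Both constructions below start from the point $0$. In each, we show that every $(N-1)$-blind point $w$ satisfies
\begin{equation}\label{goal}
P(w)-P_*\ge\tfrac14\,(P(0)-P_*).
\end{equation}
Since $0.7/4>1/6$, an algorithm with at most $nN/16$ queries then fails to find a $\frac16$-solution on some instance. Multiplying all $f_i$ by a constant gives any prescribed $\mu$.

\subsection*{H. Proof of Theorem~\ref{thm:lowconvex}}
Let $N'=2N-1$ and $\beta=128N^2$. For $1\le j\le N'$, put
\[
\tau_j(w)=w^{j-1}-w^j-2\sigma R(w),\qquad h_j=\tfrac12(\tau_j)_+^2 ,
\]
and define
\[
f_i(w)=\|w\|^2-w^0+n\beta\sum_{j:\,I_j=i}h_j(w).
\]
The number $\sigma$ will be small in terms of $n$ and $N$ only. Near a $k$-blind point, $h_j$ vanishes for all $j\ge k+2$. So Lemma~\ref{lem:hide} applies.

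\smallskip\noindent\emph{The assumptions.}
Let $b_j=u_{j-1}-u_j$. We have $\tau_j\le\sqrt2R$, $\|\nabla R\|\le1$ and $0\preceq\nabla^2R\preceq I/R$. So $\nabla h_j$ is Lipschitz, and almost everywhere
\[
\nabla^2h_j=\mathbf 1_{\{\tau_j>0\}}\nabla\tau_j\nabla\tau_j^\top-2\sigma(\tau_j)_+\nabla^2R
=\mathbf 1_{\{\tau_j>0\}}b_jb_j^\top+O(\sigma),
\]
uniformly in $w$ and $d$. For small $\sigma$, each $f_i$ is therefore $1$-strongly convex.

The matrix with columns $b_j$ has norm at most $2$. Let $e$ be a unit vector, and let $J_1,\dots,J_n$ be disjoint subsets of $\{1,\dots,N'\}$. At most $\min\{2N,n\}$ of them are nonempty, so
\[
\sum_i\Big\|\sum_{j\in J_i}b_j\ip{b_j}e\Big\|
\le2\sum_i\Big(\sum_{j\in J_i}\ip{b_j}e^2\Big)^{1/2}\le4\sqrt{\min\{2N,n\}} .
\]
For small $\sigma$, it follows that almost everywhere
\[
\frac1n\sum_i\|\nabla^2f_i(w)e\|\le3+4\beta\sqrt{\min\{2N,n\}}\le730\,N^2\sqrt{\min\{N,n\}} .
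\]
By integration, Assumption 1 holds with this constant. Choose the largest $N$ for which the constant is at most $\kappa$. Then $N\ge1$ and $N=\Omega(\kappa^{2/5}+n^{-1/4}\sqrt\kappa)$.

\smallskip\noindent\emph{The gap.}
Let $P_0$ be the objective for $\sigma=0$. Define $\theta>0$ by $\cosh\theta=1+1/\beta$, so that $\theta\le\sqrt{2/\beta}=1/(8N)$. Consider the point $z$ in the span of $u_0,\dots,u_{N'}$ with coordinates
\[
z^j=\alpha\cosh\big((2N-\tfrac12-j)\theta\big),
\]
where $\alpha>0$ is fixed by $2z^0+\beta(z^0-z^1)=1$. These coordinates decrease and satisfy the stationarity equations, so $z$ minimizes $P_0$. Summing those equations gives $2\sum_jz^j=1$. Since $P_0(w)+w^0$ is positively homogeneous of degree two,
\[
P_0(0)-P_0(z)=\tfrac12z^0=z^0\sum_jz^j\le2N(z^0)^2 .
\]
Also $z^j\ge e^{-j\theta}z^0$. So every $w$ with $w^j=0$ for all $j\ge N$ satisfies
\[
P_0(w)-P_0(z)\ge\sum_{j\ge N}(z^j)^2\ge Ne^{-1/2}(z^0)^2\ge0.3\,(P_0(0)-P_0(z)).
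\]
For every $\sigma\ge0$ we have $P(0)=0$, and $P>0$ outside the unit ball. So \eqref{goal} holds outside that ball, and the minimizer lies inside it. On the ball, $P\to P_0$ uniformly as $\sigma\to0$, and $(N-1)$-blind points have $|w^j|\le\sqrt2\sigma$ for $j\ge N$. These estimates do not depend on $d$. Hence \eqref{goal} holds for small $\sigma$, and more than $nN/16$ queries are needed. \qed

\subsection*{I. Proof of Theorem~\ref{thm:lowgeneral}}
We split a smoothed maximum of Nemirovski type \cite{guzman} into a common part and $N$ corrections. Near any point, at most one correction is nonzero.

Let $N'=N$. For $a=(a_0,\dots,a_N)$, define
\[
M(a)=\max_\pi\big\{\ip\pi a-\tfrac12\|\pi\|^2\big\},
\]
where $\pi$ ranges over the probability simplex. The function $M$ is convex, nondecreasing and $1$-smooth. Its gradient lies in the simplex, and $\max_ja_j-\frac12\le M(a)\le\max_ja_j$. An entry that stays more than $1$ below the largest entry gets weight zero and does not affect $M$.

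Put $B=200N^{3/2}$, $\mu=1/(50N^2)$ and $\sigma=1/(B+3)$. Define
\[
a_0(w)=2R(w)-B,\qquad a_j(w)=-w^j-10j\quad(1\le j\le N),
\]
and $P(w)=M(a(w))+\frac\mu2\|w\|^2$. This function is $\mu$-strongly convex.

\smallskip\noindent\emph{The components.}
Fix a smooth function $\chi$ with $|\chi(t)|\le|t|$, with $\chi(t)=0$ for $|t|\le1$, and with $\chi(t)=t$ for $|t|\ge2$. Let $\bar a_0=a_0$ and $\bar a_j(w)=-\chi(w^j)-10j$. Let $a^{(j)}$ be $\bar a$ with its $j$-th entry replaced by $a_j$. Set
\[
F=M\circ\bar a,\qquad h_j=M\circ a^{(j)}-F,\qquad
f_i=F+n\sum_{j:\,I_j=i}h_j+\tfrac\mu2\|\cdot\|^2 .
\]

Fix $w$. If $|w^j|>2$, then $a_j=\bar a_j$ near $w$. If this holds for all $j\ge1$, then every $h_j$ vanishes near $w$. Otherwise, let $j_*$ be the smallest $j\ge1$ with $|w^j|\le2$. For any $j>j_*$ with $|w^j|\le2$, both $a_j(w)$ and $\bar a_j(w)$ are at most $-10j_*-8$. Both $a_{j_*}(w)$ and $\bar a_{j_*}(w)$ are at least $-10j_*-2$. Near $w$, entry $j$ therefore does not affect $M$ in any of the vectors above. It follows that, near $w$, $h_j=0$ for $j\ne j_*$ and $M\circ a=F+h_{j_*}$. In particular, $\frac1n\sum_if_i=P$.

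The maps $\bar a$ and $a^{(j)}$ have Jacobians of norm $O(1)$, because the $u_j$ are orthonormal. Each of their entries has a Hessian of norm $O(1)$. Since $\nabla M$ is $1$-Lipschitz and takes values in the simplex, $F$ and all $M\circ a^{(j)}$ are $C$-smooth for an absolute constant $C$. At most one $h_j$ is nonzero locally. So \eqref{first} holds locally, and hence globally, with $L=3C+1$. Choose the largest $N$ with $50(3C+1)N^2\le\kappa$. For $\kappa\ge\kappa_0:=50(3C+1)$, this gives $N=\Omega(\sqrt\kappa)$.

\smallskip\noindent\emph{The answers.}
If $\|w\|>B+2$, then $a_0(w)>\|w\|+2$, while all other entries are at most $\|w\|$. Near such a point, $F=a_0-\frac12$ and all $h_j$ vanish, so the answers involve no $u_j$ or $I_j$.

If $\|w\|\le B+2$ and $w$ is $k$-blind, then $|w^j|<1$ for $j>k$. Near $w$, the functions $F,h_1,\dots,h_k$ involve only $u_1,\dots,u_k$. The function $h_{k+1}$ involves in addition only $u_{k+1}$. All later $h_j$ vanish, since $j_*\le k+1$. So Lemma~\ref{lem:hide} applies.

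\smallskip\noindent\emph{The gap.}
We have $P(0)\le0$. At $w=50N\sum_{j=1}^Nu_j$, every entry of $a$ is at most $-50N$, so $P_*\le-50N+25N=-25N$. Let $w$ be $(N-1)$-blind. If $\|w\|>B+2$, then $P(w)>0$. Otherwise $|w^N|<1$, and $P(w)\ge-10N-\frac32\ge-12N$. In both cases,
\[
P(w)-P_*\ge\tfrac{13}{25}\,|P_*|\ge\tfrac14\,(P(0)-P_*).
\]
This is \eqref{goal}, so more than $nN/16=\Omega(n\sqrt\kappa)$ queries are needed. \qed

\end{document}
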